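# Rate-Optimal Ambiguity Sets for Densities that Saturate Their Prior Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper quantifies how much pointwise density bounds can shrink a data-driven ambiguity set when they are active. We observe $N$ samples from a density on $[0,1]^d$ that lies between two known bounded functions separated by a uniform gap. We build a convex ambiguity set that contains any such density with prescribed probability, without regularity assumptions. If the density switches between the two bounds across an unknown interface in a Hölder class of order $\alpha\ge1$, the expected 1-Wasserstein diameter of the set is $O(N^{-(\alpha+1)/(\alpha+d-1)}+\sqrt{\kappa/N})$ for $d\ge4$, where $\kappa$ is the mass of the lower bound. Analogous rates hold for $d=2,3$. For $d\ge3$, the set adapts without loss to $\alpha$ in any bounded range. For constant bounds, we prove matching lower bounds in every dimension $d\ge2$.**

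## I. Introduction

Distributionally robust optimization (DRO) selects decisions against the worst distribution in an ambiguity set. The set must contain the true distribution with high probability, and its diameter bounds the price of this protection. Boskos, Cortés, and Martínez [5] proposed to reduce the price through prior bounds $\rho_{\rm low}\le\rho\le\rho_{\rm up}$ on the unknown density. They combine these bounds with constraints on its Haar coefficients, and observe a benefit in simulations.

We ask how large the benefit can be. It can change the polynomial order of the diameter when the density is *saturated*, meaning that it equals one of the two bounds at almost every point. A crowd that fills an unknown region to capacity is an example. The difficulty is that saturation is not assumed. The set must remain valid for every density between the bounds, however irregular, so the data have to certify that a small set is safe.

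*Literature review:* Wasserstein balls around the empirical distribution [15] have worst-case radius of order $N^{-1/d}$ for $d\ge3$ [10]. Without further assumptions, no estimator improves this order [16]. For densities that jump across a hypersurface, the Besov-class results of [16] give the estimation rate $N^{-2/(d+2)}$, without a confidence statement. Ambiguity sets based on density confidence bands are studied in [7]. Read literally, [5, Proposition 6.1] gives the radius $N^{-1/2}$, up to logarithms, for every density. For $d\ge3$ this conflicts with the lower bound of [16], so we compare with the construction of [5] rather than with that statement.

The closest work on confidence sets is by Deo and Randrianarisoa [8]. They show that for $d\ge5$, Wasserstein confidence sets can adapt only over a limited window of Besov smoothness. It is known from other settings that shape constraints can make adaptive confidence statements possible [9]. Certifying an estimator on an independent subsample is a standard device [18].

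Recovery of sets with smooth boundaries is treated in [13], [14], where the rate in volume is $N^{-\alpha/(\alpha+d-1)}$. Integrals over the set can be estimated faster by correcting the bias of a preliminary estimator [11], [13], [17]. We borrow this idea, and our exponent for $d=2$ is the one found there for a single integral. Those results assume that the boundary model is correct.

*Statement of contributions:* For $\alpha\ge1$, let

$$
r_N(\alpha):=\begin{cases}N^{-(\alpha+1/2)/(\alpha+1)},& d=2,\\ N^{-(\alpha+1)/(\alpha+2)}\sqrt{\log N},& d=3,\\ N^{-(\alpha+1)/(\alpha+d-1)},& d\ge4,\end{cases}\tag{1}
$$

and let $\kappa:=\int\rho_{\rm low}$. For bounded prior bounds with a uniform gap and confidence above $1/2$, we prove the following.

1. There is an ambiguity set, valid for all densities between the bounds, with expected diameter $O(r_N(\alpha)+\sqrt{\kappa/N}+\eta)$. Here $\eta$ is the $L^1$ distance of the true density from a class of saturated functions with $\alpha$-smooth interfaces. For $d\ge3$, one set serves any bounded range of $\alpha$ (Theorems 5.3 and 6.3).
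2. For constant bounds $0\le a\le1/2$ and $b\ge2$, the order $r_N(\alpha)+\sqrt{\kappa/N}$ is optimal over interfaces that are graphs. This holds uniformly in $a$ and includes the logarithm (Theorem 7.2).
3. At each density that is not saturated, every valid set has expected diameter at least of order $N^{-2/d}+N^{-1/2}$ (Proposition 7.3).
4. For a flat interface with $\kappa=0$, our set attains any prescribed exponent below $1$. The Haar sets of [5], if their radii leave a fixed relative margin, overestimate a linear cost by at least order $N^{-2/(d+1)}+N^{-1/2}$ (Proposition 8.1).

Thus, unlike adaptation to the smoothness of a density, adaptation to the smoothness of an interface has no limiting window. The diameter is $O(N^{-1/2})$ in every dimension once $\alpha\ge d-3$.

## II. Preliminaries

*Notation:* We write $\Omega:=[0,1]^d$ with $d\ge2$, and $x=(x',x_d)$. The volume of a set $A$ is $|A|$, and null sets are ignored. We identify an integrable function $v$ with the measure $v\,dx$, so $v(A)=\int_Av$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants.

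*Probability theory:* The 1-Wasserstein distance is $W_1(\mu,\nu)=\sup\int f\,d(\mu-\nu)$, where $f$ ranges over 1-Lipschitz functions. Diameters refer to $W_1$, and the empty set has diameter zero. We use two standard inequalities [6].

- *Efron–Stein.* If $Y$ is a function of independent variables $Y_i$, then $\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}(Y\mid Y_j,\ j\ne i)$.
- *Bernstein.* If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i|\le1$ and $\mathbb EY_i^2\le Cz$, their average exceeds its mean by $z$ with probability at most $e^{-cnz}$, where $c=c(C)>0$.

*Haar wavelets:* The projection $\Pi_J$ averages a function over the dyadic cubes of side $2^{-J}$. The vector $\boldsymbol\beta_j(v)$ collects the $L^2$-normalized Haar coefficients of $v$ at level $j$. There are $2^d-1$ of them for each cube of side $2^{-j}$.

## III. Problem formulation

We observe $N\ge2$ i.i.d. samples from an unknown density $\rho$ on $\Omega$.

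**Assumption 3.1:** ***(Density bounds).*** The density belongs to the class $\mathcal F$ of probability densities with $\rho_{\rm low}\le\rho\le\rho_{\rm up}$. The bounds are known measurable functions, and for some $B\ge1$,
$$\rho_{\rm low}\ge0,\qquad\rho_{\rm up}\le B,\qquad\gamma:=\rho_{\rm up}-\rho_{\rm low}\ge1/B .$$

Fix $\delta\in(0,1/2)$. A data-dependent set $\mathcal P$ of distributions is *honest* if
$$\mathbb P_\rho(\rho\in\mathcal P)\ge1-\delta\qquad\forall\rho\in\mathcal F .$$
If $\rho\in\mathcal P$ and a cost $F(u,x)$ is 1-Lipschitz in $x$, then every decision $u$ satisfies
$$0\le\sup_{\rho'\in\mathcal P}\int F(u,x)\rho'(dx)-\int F(u,x)\rho(dx)\le\operatorname{diam}\mathcal P.\tag{2}$$
In particular, the DRO decision is suboptimal by at most $\operatorname{diam}\mathcal P$.

For $S\subset\Omega$, let $\rho_S:=\rho_{\rm low}+\gamma\mathbf 1_S$. The saturated densities are the elements of $\mathcal F$ of this form.

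To describe interfaces, let $\mathcal H(\alpha,L)$ consist of the $L$-Lipschitz functions $\varphi:[0,1]^{d-1}\to[0,1]$ that, on each axis-parallel cube of side $\ell$, are uniformly within $L\ell^\alpha$ of a polynomial of degree less than $\alpha$. By Taylor's theorem, this class contains a Hölder ball of order $\alpha$.

A *chart* is an axis-parallel box $V\subset\Omega$ with an affine identification of $V$ with $[0,1]^d$. An *atlas* $\mathcal A$ is a finite family of charts covering $\Omega$. The class $\mathcal S(\mathcal A,\alpha,L)$ consists of the sets $S$ that, in the coordinates of each chart $V$, take the form
$$S\cap V=\{x_d\le\varphi_S^V(x')\},\qquad\varphi_S^V\in\mathcal H(\alpha,L).$$
By compactness, every closed domain in the interior of $\Omega$ with $C^\alpha$ boundary, $\alpha>1$, belongs to such a class with rational boxes.

*Problem formulation:* Among honest ambiguity sets, find the smallest order of the expected diameter at the densities $\rho_S$ with $S\in\mathcal S(\mathcal A,\alpha,L)$.

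## IV. Interface-based ambiguity sets

The construction rests on one identity. For $T\subset\Omega$, let $\varsigma_T:=1-2\cdot\mathbf 1_T$. Then
$$|\rho-\rho_T|=\varsigma_T\,(\rho-\rho_T)\qquad\forall\rho\in\mathcal F.\tag{3}$$
Weighted $L^1$ distances to $\rho_T$ are therefore affine in $\rho$, and can be estimated without bias. We first select a pilot set $T$. We then correct $\rho_T$ where the pilot may be wrong, and use (3) to certify what the correction misses.

Fix $\mathcal A$, $L>0$, and $\bar\alpha\ge1$. Let $I:=[1,\bar\alpha]$ if $d\ge3$, and $I:=\{\bar\alpha\}$ if $d=2$. In Sections IV–VI, constants depend only on $d,B,\delta,\mathcal A,L,\bar\alpha$. Passing to chart coordinates changes lengths and volumes only by such constants.

*Resolutions:* Let $J(\alpha)$ be the least integer $J$ with $2^{J(\alpha+d-1)}\ge N$, and let $\mathcal J:=\{J(\alpha):\alpha\in I\}$. For $J\in\mathcal J$, define
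$$h:=2^{-J},\quad K:=h^{1-d},\quad w:=\frac KN,\quad\tau^2:=\frac1K\sum_{\boldsymbol k\in\{0,\dots,2^J-1\}^{d-1}}\frac1{1+\|\boldsymbol k\|^2},\quad r:=\tau w .$$
We display the dependence on $J$ only when needed. The number $\tau^2K$ has order $1$, $J$, and $h^2K$ for $d=2$, $d=3$, and $d\ge4$, respectively. For $J=J(\alpha)$ we have $h^\alpha\le w\lesssim h^\alpha$, and hence $r\asymp r_N(\alpha)$. Moreover, for all $J\in\mathcal J$,
$$w\lesssim h\lesssim\tau\le1,\qquad\#\mathcal J\lesssim\tau^2K.\tag{4}$$

Let $\mathcal Q$ be the grid of $K$ cubes of side $h$ in $[0,1]^{d-1}$. In each chart, $C_q:=q\times[0,1]$ is the column over $q\in\mathcal Q$. Let $\mathcal H_J$ consist of the $L$-Lipschitz functions into $[0,1]$ that, on each $q$, are within $Lw$ of a polynomial of degree less than $\bar\alpha$. Let $\mathcal S_J$ consist of the sets that are subgraphs of such functions in every chart. Then $\mathcal S(\mathcal A,\alpha,L)\subset\mathcal S_{J(\alpha)}$.

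**Lemma 4.1:** ***(Large discrepancies fill a subcube).*** There is a constant $M$ such that the partition of each $q\in\mathcal Q$ into $M$ congruent subcubes has the following property. If $\varphi,\psi\in\mathcal H_J$ and $e:=\sup_q|\varphi-\psi|\ge12Lw$, then on some subcube either $\varphi-\psi\ge e/4$ throughout or $\psi-\varphi\ge e/4$ throughout.

*Proof.* On $q$, the function $\varphi-\psi$ is within $2Lw\le e/6$ of a polynomial $P$ of degree less than $\bar\alpha$. Thus $\sup_q|P|\ge5e/6$. By scaling and equivalence of norms on polynomials, we can fix $M$ so that $P$ oscillates by at most $\frac12\sup_q|P|$ on each subcube. On a subcube where $|P|$ attains its maximum, $P$ has constant sign and $|P|\ge5e/12$. Finally, $5e/12-e/6=e/4$. ∎

We split the data into $8M+3$ blocks of size $n:=\lfloor N/(8M+3)\rfloor$. One block serves the pilot. The others form two *runs* of $4M+1$ blocks each. If $n=0$, we take $\mathcal P:=\mathcal F$.

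*Pilot:* Let $\widehat\mu$ be the empirical measure of the pilot block. For each chart and each $q$, fix a maximal family $\mathcal N_q$ of restrictions of functions in $\mathcal H_J$ to $q$ whose pairwise uniform distances exceed $5Lw$. This family is finite. For $\psi\in\mathcal N_q$, put $S_\psi:=\{x\in C_q:x_d\le\psi(x')\}$ and
$$\operatorname{score}(\psi):=\widehat\mu(S_\psi)-\tfrac12(\rho_{\rm up}+\rho_{\rm low})(S_\psi).$$
On each $q$, let $\widehat\varphi^V$ equal a maximizer of the score. With
$$\Lambda(\varphi,\psi):=\int_{[0,1]^{d-1}}\big(\tau|\varphi-\psi|+|\varphi-\psi|^2\big),$$
choose $T\in\mathcal S_J$ that minimizes $\sum_V\Lambda(\varphi_T^V,\widehat\varphi^V)$ up to an additive error $r$. Only finitely many such choices are needed, so $T$ is measurable. We write $\varsigma:=\varsigma_T$.

*Layers and witnesses:* Fix a measurable partition of $\Omega$ into sets $\Omega_V\subset V$. For $x\in\Omega_V$, let
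$$t(x):=|x_d-\varphi_T^V(x')|,\qquad\omega(x):=\min\{1,\tau+t(x)\}.$$
Put $t_k:=12\cdot2^kLw$. We divide each $\Omega_V\cap C_q$ into *layers*. The layer of level $0$ is given by $t\le t_0$, and the layer of level $k\ge1$ by $t_{k-1}<t\le t_k$.

A layer $R$ of level $k\ge1$ has $2M$ *witnesses* $W_1,\dots,W_{2M}$. They are the sets
$$\{x:\ x'\in q',\ \ t_k/16<\pm(x_d-\varphi_T^V(x'))\le t_k/8\},$$
one for each sign and each subcube $q'$ of $q$. A witness is *admissible* if it lies inside $V$. The witnesses of one chart are pairwise disjoint, and the admissible ones satisfy
$$|R|\lesssim2^k/N\asymp|W|\asymp\gamma(W).\tag{5}$$
The bound on $|R|$ also holds at level $0$.

*Correction:* Let $\mu_0,\dots,\mu_{4M}$ be the empirical measures of the first run. For an admissible witness, set
$$Z_W(\mu):=1-\frac1{\gamma(W)}\int_W\varsigma\,d(\mu-\rho_T).$$
For the other witnesses, set $Z_W:=1$. For a layer $R$ of level $k\ge1$, define
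$$A_R:=\prod_{i=1}^{2M}Z_{W_i}(\mu_i),\qquad A_R':=\prod_{i=1}^{2M}Z_{W_i}(\mu_{2M+i}),\qquad\chi_R:=(1-A_R)(1-A_R').$$
At level $0$, let $\chi_R:=1$. Let $\chi$ be the function equal to $\chi_R$ on each layer $R$. The correction is the signed measure
$$\xi:=\chi\cdot(\mu_0-\rho_T).$$
The weight $\chi_R$ has mean exactly one if the pilot is wrong throughout some witness. It has mean zero and small variance if the pilot is right on all of them. We denote by $\xi'$ the same measure computed from the second run.

*Ambiguity set:* For a signed measure $\nu$, let $\|\nu\|_V$ be the maximum of $\sum_qf_q\,\nu(\Omega_V\cap C_q)$ over all vectors with $|f_q|\le1$ and with $|f_q-f_{\tilde q}|\le h$ whenever $q$ and $\tilde q$ share a face. Define
$$
\begin{aligned}
\Phi_J(\rho')&:=\int\omega\varsigma\,(\rho'-\rho_T)+\sum_V\|\rho'-\rho_T-\xi'\|_V,\\
\widehat\Gamma_J&:=\int\varsigma\,d(\mu_0-\rho_T)-\int(1-\omega)\varsigma\,d\xi,\\
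\widehat\varepsilon_J&:=\max\{\widehat\Gamma_J,0\}+r+\sqrt{\kappa/N}.
\end{aligned}
$$
Let $\widehat J$ minimize $\widehat\varepsilon_J$ over $\mathcal J$. For a constant $C_\star$, the ambiguity set is
$$\mathcal P:=\{\rho'\in\mathcal F:\ \Phi_{\widehat J}(\rho')\le C_\star\widehat\varepsilon_{\widehat J}\}.\tag{6}$$

**Remark 4.2:** ***(Size of the description).*** The set (6) adds to $\mathcal F$ one convex piecewise linear constraint. At resolution $J$, this constraint involves $O(2^{J(d-1)})$ linear functionals of $\rho'$, compared with $2^{Jd}$ Haar coefficients in [5]. We make no claim about the cost of computing the pilot. □

## V. Probabilistic guarantees

In this section, $\rho\in\mathcal F$ is arbitrary and all expectations are conditional on the pilot block. For each $J\in\mathcal J$, let
$$v:=\rho-\rho_T,\qquad D:=\|v\|_{L^1},\qquad p:=\mathbb E\chi,\qquad\Gamma:=\int(1-p+\omega p)|v| .$$

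**Proposition 5.1:** ***(Bias and variance of the correction).*** We have $0\le p\le1$. Furthermore:

(i) every measurable $f$ with $|f|\le1$ satisfies $\mathbb E\int f\,d\xi=\int fpv$ and $\operatorname{Var}\int f\,d\xi\lesssim(w+D)/N$;

(ii) every $S\in\mathcal S_J$ satisfies $\int(1-p)|v|\lesssim\|\rho-\rho_S\|_{L^1}$.

*Proof.* Let $R$ have level $k\ge1$, and let $W$ be an admissible witness of $R$. By (3) and (5),
$$\mathbb EZ_W=1-\frac{|v|(W)}{\gamma(W)}\in[0,1],\qquad\operatorname{Var}Z_W\le\frac{\rho(W)}{n\gamma(W)^2}\lesssim2^{-k}.\tag{7}$$
Put $\theta_R:=1-\mathbb EA_R$. The factors of $A_R$ are independent. Hence $\theta_R\in[0,1]$, $\operatorname{Var}A_R\lesssim2^{-k}$, and $\theta_R\le\sum_W|v|(W)/\gamma(W)$, where the sum runs over the admissible witnesses of $R$. Since $A'_R$ is an independent copy of $A_R$,
$$\mathbb E\chi_R=\theta_R^2\in[0,1],\qquad\mathbb E\chi_R^2=(\theta_R^2+\operatorname{Var}A_R)^2\lesssim\theta_R+4^{-k}.\tag{8}$$

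(i) The formula for the mean follows from the independence of $\chi$ and $\mu_0$. For the variance, we may assume that $f$ is supported in one $\Omega_V$.

Given $\chi$, the variance of $\int f\,d\xi$ is at most $n^{-1}\sum_R\chi_R^2\rho(R)$. By (5), (8), and the disjointness of the witnesses,
$$\sum_R\mathbb E\chi_R^2\,\rho(R)\lesssim\sum_W|v|(W)+\sum_q\sum_{k\ge0}\frac{2^{-k}}N\lesssim D+w .$$

It remains to bound the variance of the conditional mean $Y=\sum_Rc_R\chi_R$, where $|c_R|\le|v|(R)$. Fix all blocks except $\mu_i$, with $1\le i\le4M$. Let $W(R)$ be the witness of $R$ that uses this block. Up to an additive constant,
$$Y=\int\sum_R\pm\,c_RG_R\frac{\mathbf 1_{W(R)}}{\gamma(W(R))}\,d\mu_i ,$$
where only admissible witnesses appear. Here $G_R$ is the product of the other $2M-1$ factors $Z$ of the same copy with either $1-A_R'$ or $1-A_R$. By (7) and independence, $\mathbb EG_R^2\lesssim1$. The sets $W(R)$ are disjoint, so the expected variance in $\mu_i$ is at most a constant times
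$$\frac1N\sum_R\frac{|v|(R)^2}{\gamma(W(R))}\lesssim\frac1N\sum_R|v|(R)\le\frac DN .$$
The Efron–Stein inequality completes the proof of (i).

(ii) Layers of level $0$ contribute nothing. If a layer $R$ does not meet $S\triangle T$, then $|v|(R)=|\rho-\rho_S|(R)$.

Suppose that $R\subset\Omega_V\cap C_q$ has level $k\ge1$ and meets $S\triangle T$. Then $\sup_q|\varphi_S^V-\varphi_T^V|>t_k/2\ge12Lw$. By Lemma 4.1, some witness $W$ of $R$ lies between the two graphs. It is therefore admissible and contained in $S\triangle T$. On $W$ we have $|v|+|\rho-\rho_S|=\gamma$. Consequently,
$$1-\theta_R^2\le2\,\mathbb EA_R\le2\,\mathbb EZ_W=\frac{2\,|\rho-\rho_S|(W)}{\gamma(W)} .$$
By (5), the contribution of $R$ is at most a constant times $|\rho-\rho_S|(W)$. Summing over the disjoint witnesses of each chart proves (ii). ∎

Since $p\in[0,1]$ and $\tau\le\omega\le1$, we have
$$\tau D\le\int\omega|v|\le\Gamma,\qquad\int(1-p)|v|\le\Gamma\le\int\omega|v|+\int(1-p)|v|.\tag{9}$$
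In particular,
$$\tau^2K\,\frac{w+D}N=r(r+\tau D)\le r(r+\Gamma).\tag{10}$$

The next proof uses the Fourier method for matching problems [3], [4].

**Lemma 5.2:** ***(Constraint value at the true density).*** For each $J\in\mathcal J$, we have $\mathbb E\Phi_J(\rho)\lesssim r+\Gamma$.

*Proof.* Write $v-\xi'=(1-p)v-\zeta$ with $\zeta:=\xi'-pv$. By (9), both $\int\omega|v|$ and $\|(1-p)v\|_V$ are at most $\Gamma$. It remains to bound $\mathbb E\|\zeta\|_V$.

Let $x_q$ be the center of $q$. Consider the discrete cosine basis
$$e_{\boldsymbol k}(q):=\prod_{l=1}^{d-1}c_{k_l}\cos(\pi k_lx_{q,l}),\qquad\boldsymbol k\in\{0,\dots,2^J-1\}^{d-1},$$
where $c_0=1$ and $c_k=\sqrt2$ for $k\ge1$. It is uniformly bounded and orthonormal for the uniform probability on $\mathcal Q$. It diagonalizes the graph Laplacian of the grid, with eigenvalues $\sum_l4\sin^2(\pi k_lh/2)\ge4h^2\|\boldsymbol k\|^2$.

Hence the coefficients of any vector $f$ allowed in the definition of $\|\cdot\|_V$ satisfy $\sum_{\boldsymbol k}(1+\|\boldsymbol k\|^2)\widehat f_{\boldsymbol k}^{\,2}\lesssim1$. By Cauchy–Schwarz and Proposition 5.1(i),
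$$\mathbb E\|\zeta\|_V^2\lesssim\sum_{\boldsymbol k}\frac{\mathbb E\big(\sum_qe_{\boldsymbol k}(q)\zeta(\Omega_V\cap C_q)\big)^2}{1+\|\boldsymbol k\|^2}\lesssim\tau^2K\,\frac{w+D}N .$$
The claim follows from (10). ∎

**Theorem 5.3:** ***(Honesty over all admissible densities).*** Under Assumption 3.1, there is a constant $C_\star$ for which the set (6) is honest for every $N\ge2$.

*Proof.* By (3) and Proposition 5.1(i), $\mathbb E\widehat\Gamma_J=\Gamma_J$. We separate a noise term that is common to all resolutions. Let $J_0$ minimize $D_J$ over $\mathcal J$, and put $Y_0:=\int\varsigma_{J_0}\,d(\mu_0-\rho)$. Since $\rho(\Omega\setminus T_{J_0})\le\kappa+D_{J_0}$,
$$\operatorname{Var}Y_0\lesssim(\kappa+D_{J_0})/N.\tag{11}$$
Moreover, $|T_J\triangle T_{J_0}|\le B\|\rho_{T_J}-\rho_{T_{J_0}}\|_{L^1}\le2BD_J$. Together with Proposition 5.1(i), this gives
$$\operatorname{Var}(\widehat\Gamma_J-Y_0)\lesssim(w_J+D_J)/N.\tag{12}$$

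Apply Chebyshev's inequality to (11), and to (12) with a union bound over $\mathcal J$. With probability at least $1-\delta/2$, every $J\in\mathcal J$ satisfies
$$|\widehat\Gamma_J-\Gamma_J|\lesssim\sqrt{\frac\kappa N}+\sqrt{\#\mathcal J\,\frac{w_J+D_J}N}\lesssim\sqrt{\frac\kappa N}+\sqrt{r_J(r_J+\Gamma_J)} .$$
The last step uses (4) and (10). On this event, Young's inequality yields $r_J+\Gamma_J\lesssim\widehat\varepsilon_J$ for all $J$.

The index $\widehat J$ is independent of the second run. By Lemma 5.2 and Markov's inequality, $\Phi_{\widehat J}(\rho)\lesssim r_{\widehat J}+\Gamma_{\widehat J}$ with probability at least $1-\delta/2$. On the intersection of the two events, $\Phi_{\widehat J}(\rho)\le C_\star\widehat\varepsilon_{\widehat J}$ for a suitable constant $C_\star$. ∎

## VI. Approximation analysis

We now show that the radius in (6) controls the diameter, and that it is small near saturated densities.

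**Lemma 6.1:** ***(Transport to the interface).*** All $\rho',\rho''\in\mathcal F$ satisfy $W_1(\rho',\rho'')\lesssim\Phi_J(\rho')+\Phi_J(\rho'')$.

*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$. In a chart $V$, let $z_q:=(x_q,\varphi_T^V(x_q))$. Since $\varphi_T^V$ is Lipschitz, every $x\in\Omega_V\cap C_q$ satisfies
$$|f(x)-f(z_q)|\lesssim\min\{1,h+t(x)\}\lesssim\omega(x).$$
The vector $(f(z_q))_q$ is bounded, and its increments between neighboring cubes are $O(h)$. Hence
$$\int f(\rho'-\rho'')\lesssim\int\omega|\rho'-\rho''|+\sum_V\|\rho'-\rho''\|_V .$$
The triangle inequality and (3) give the claim. ∎

**Lemma 6.2:** ***(Accuracy of the pilot).*** For all $\rho\in\mathcal F$ and $S\in\mathcal S_J$,
$$\mathbb E\sum_V\Lambda(\varphi_T^V,\varphi_S^V)\lesssim r+\|\rho-\rho_S\|_{L^1}.$$

*Proof.* Fix a chart and a cube $q$. Write $\varphi:=\varphi_S^V$, $\eta_q:=|\rho-\rho_S|(C_q)$, and $e(\psi):=\sup_q|\psi-\varphi|$. Choose $\psi_*\in\mathcal N_q$ with $e(\psi_*)\le5Lw$.

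If $\widehat\mu$ is replaced by $\rho_S$, the score of $\psi$ equals a constant minus $\frac12\gamma(S_\psi\triangle S_\varphi)$. For $e(\psi)\ge12Lw$, Lemma 4.1 therefore gives
$$\mathbb E[\operatorname{score}(\psi)-\operatorname{score}(\psi_*)]\le-\frac{c\,e(\psi)}K+\frac{Cw}K+\eta_q .$$
The right side is at most $-c\,e(\psi)/(2K)$ once $e(\psi)\ge e_0:=C'(w+K\eta_q)$, with $C'$ large.

The random part of the score difference is an average of $n$ variables bounded by one, with second moment $O(e(\psi)/K)$. By Bernstein's inequality, each $\psi$ with $e(\psi)\ge e_0$ is selected with probability at most $\exp(-c'e(\psi)/w)$.

The polynomials that approximate distinct members of $\mathcal N_q$ are $3Lw$-separated. They lie in a space of fixed dimension $m$. By volume comparison, $O(j^m)$ members satisfy $e(\psi)\le jw$, for $j\ge1$. Thus, for $i\in\{1,2\}$,
$$\mathbb E\,e(\widehat\varphi^V)^i\lesssim e_0^i+w^i\sum_{j\ge1}j^{m+i}e^{-c'(j-1)}\lesssim w^i+K\eta_q ,$$
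where we used $K\eta_q\lesssim1$. Averaging over $q$ and using $w\lesssim\tau$, we obtain $\mathbb E\Lambda(\widehat\varphi^V,\varphi_S^V)\lesssim r+\|\rho-\rho_S\|_{L^1}$.

Finally, $\Lambda$ satisfies the triangle inequality up to a factor $2$, and $S$ competes in the minimization that defines $T$. This proves the claim. ∎

**Theorem 6.3:** ***(Diameter of the ambiguity set).*** Under Assumption 3.1, the honest set (6) satisfies
$$\mathbb E_\rho\operatorname{diam}\mathcal P\le C\Big(r_N(\alpha)+\sqrt{\frac\kappa N}+\inf_{S\in\mathcal S(\mathcal A,\alpha,L)}\|\rho-\rho_S\|_{L^1}\Big)\tag{13}$$
for all $N\ge2$ and $\rho\in\mathcal F$. This holds simultaneously for all $\alpha\in[1,\bar\alpha]$ if $d\ge3$, and for $\alpha=\bar\alpha$ if $d=2$. The constant depends only on $d,B,\delta,\mathcal A,L,\bar\alpha$.

*Proof.* Take $J=J(\alpha)$ and $S\in\mathcal S(\mathcal A,\alpha,L)\subset\mathcal S_J$, and put $\eta:=\|\rho-\rho_S\|_{L^1}$. By Lemma 6.1, $\operatorname{diam}\mathcal P\lesssim\widehat\varepsilon_{\widehat J}\le\widehat\varepsilon_J$. By (10)–(12) and $\tau^2K\ge1$,
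$$\mathbb E\widehat\varepsilon_J\lesssim r+\sqrt{\kappa/N}+\mathbb E\Gamma .$$
On $(S\triangle T)\cap\Omega_V$ we have $t(x)\le|\varphi_S^V-\varphi_T^V|(x')$. Thus (9) and Proposition 5.1(ii) give
$$\Gamma\lesssim\eta+\int_{S\triangle T}\omega\lesssim\eta+\sum_V\Lambda(\varphi_T^V,\varphi_S^V).$$
Lemma 6.2 and $r\asymp r_N(\alpha)$ complete the proof. ∎

**Remark 6.4:** ***(No knowledge of the interface class).*** Let $d\ge3$. Enumerate the triples $(\mathcal A,L,\bar\alpha)$ with rational boxes and integer $L,\bar\alpha$. Intersect the corresponding sets (6), built with error probabilities $2^{-i}\delta$, $i\ge1$. The result is a single honest convex set that satisfies (13) for every such class and every $\alpha\ge1$, with a constant depending on the class. □

## VII. Lower bounds

We first record the standard link between honesty and testing.

**Lemma 7.1:** ***(Indistinguishable alternatives).*** Let $\rho\in\mathcal F$, and consider finitely many densities in $\mathcal F$ at $W_1$ distance at least $\Delta$ from $\rho$. Suppose that a mixture of their sample laws is within total variation distance $(1-2\delta)/2$ of $\mathbb P_\rho$. Then every honest set satisfies $\mathbb E_\rho\operatorname{diam}\mathcal P\ge(1-2\delta)\Delta/2$.

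*Proof.* Under the mixture, $\mathcal P$ contains one of the alternatives with probability at least $1-\delta$. Under $\mathbb P_\rho$, it therefore contains both $\rho$ and an alternative with probability at least $(1-2\delta)/2$. ∎

**Theorem 7.2:** ***(Optimality of the rate).*** Let $\rho_{\rm low}\equiv a\in[0,1/2]$ and $\rho_{\rm up}\equiv b\ge2$, so that $\kappa=a$. Let $\mathcal A_0$ consist of the identity chart, and let $\alpha\ge1$ and $L>0$. There are $c,N_0>0$, depending only on $d,b,\delta,\alpha,L$, such that for $N\ge N_0$ every honest set satisfies
$$\sup_{S\in\mathcal S(\mathcal A_0,\alpha,L),\ \rho_S\in\mathcal F}\mathbb E_{\rho_S}\operatorname{diam}\mathcal P\ge c\Big(r_N(\alpha)+\sqrt{\frac aN}\Big).$$

*Proof.* Put $z_0:=(1-a)/(b-a)\in[1/(2b),1/2]$. Let $\rho_0\in\mathcal F$ be the saturated density with $S=\{x_d\le z_0\}$. We treat the two terms separately.

*Step 1: the term $\sqrt{a/N}$.* For $a>0$, let $\rho_1:=(1-\epsilon)\rho_0+\epsilon\in\mathcal F$. Then $\chi^2(\rho_1,\rho_0)\le\epsilon^2/a$, and
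$$W_1(\rho_1,\rho_0)\ge\int x_d(\rho_1-\rho_0)=\tfrac\epsilon2(1-a)(1-z_0)\ge\epsilon/8 .$$
For $\epsilon=c_1\sqrt{a/N}$, the $\chi^2$ divergence of the sample laws is at most $e^{c_1^2}-1$. Lemma 7.1 applies when $c_1$ is small.

*Step 2: random interfaces.* Take $J=J(\alpha)$ and $h,K,w,\tau$ as in Section IV. Fix a smooth function $0\le g\le1$, not identically zero, supported in $(0,1)^{d-1}$. Let $g_q$ be its copy rescaled to $q\in\mathcal Q$, with the same height. For the $K/2$ cubes $q\subset\{x_1\le1/2\}$, let $q^*$ be the translate of $q$ by $1/2$ in the first coordinate. Set
$$G_q:=g_q-g_{q^*},\qquad\varphi_\sigma:=z_0+c_0w\sum_q\sigma_qG_q ,$$
with independent uniform signs $\sigma_q$.

For small $c_0$, we have $\varphi_\sigma\in\mathcal H(\alpha,L)$. Indeed, its Lipschitz constant is $O(c_0)$. On a cube of side $\ell$, it is within $O(c_0\ell^\alpha)$ of $z_0$ if $\ell\ge h$, and of its Taylor polynomial of degree $\lceil\alpha\rceil-1$ if $\ell<h$. Since $\int G_q=0$, the associated saturated function $\rho_\sigma$ belongs to $\mathcal F$.

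Draw the samples from $\rho_\sigma$. Let $U$ be the set of those $q$ for which
$$(q\cup q^*)\times[z_0-c_0w,z_0+c_0w]$$
contains no sample. Each such region is hit with probability at most $4bc_0$. Hence $\#U\ge K/4$ with probability at least $1-8bc_0$.

The likelihood does not depend on $(\sigma_q)_{q\in U}$. Given the data, these signs are therefore independent and uniform. Let $\sigma'$ be obtained by flipping all of them. Then $\sigma'$ has the same joint law with the data as $\sigma$. Thus $\mathcal P$ contains both $\rho_\sigma$ and $\rho_{\sigma'}$ with probability at least $1-2\delta$.

Testing against functions of $x'$ gives
$$W_1(\rho_\sigma,\rho_{\sigma'})\ge2(b-a)c_0w\,\|G\|_*,\qquad G:=\sum_{q\in U}\sigma_qG_q,$$
where $\|G\|_*:=\sup\int fG$ over 1-Lipschitz $f$ on $[0,1]^{d-1}$.

Choose $c_0$ so that also $8bc_0\le(1-2\delta)/3$. We show below that, for large $N$ and each fixed $U$ with $\#U\ge K/4$,
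$$\mathbb P(\|G\|_*<c_2\tau)\le(1-2\delta)/3.\tag{14}$$
It follows that $\operatorname{diam}\mathcal P\gtrsim\tau w\asymp r_N(\alpha)$ with probability at least $(1-2\delta)/3$. This bounds the average over $\sigma$, and hence the supremum, from below.

*Step 3: proof of (14) for $d\ne3$.* If $d\ge4$, the function $hG$ has a bounded Lipschitz constant. Hence $\|G\|_*\gtrsim h\int G^2\gtrsim h\asymp\tau$ for all signs. If $d=2$, the choice $f=\pm x_1$ gives $\|G\|_*\gtrsim K^{-1}|\sum_{q\in U}\sigma_q|$. Since $\tau\asymp K^{-1/2}$, the central limit theorem gives (14).

*Step 4: proof of (14) for $d=3$.* This is a version of the Ajtai–Komlós–Tusnády lower bound [2], which we prove by the method of [3]. Regard $[0,1]^2$ as a torus, and let $\psi_q$ solve $-\Delta\psi_q=G_q$. The gradient of the Green function is $O(1/\operatorname{dist})$, so
$$\|\nabla\psi_q(x')\|\lesssim\frac{h^2}{h+\operatorname{dist}(x',q\cup q^*)},\qquad\sum_q\|\nabla\psi_q(x')\|^2\lesssim h^2\log\frac1h\asymp\tau^2 .$$
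The Fourier coefficients of $G_q$ have modulus $\gtrsim h^2$ at all frequencies with $k_1$ odd and $\|\boldsymbol k\|\le c_3/h$, for a small constant $c_3$. By Parseval's identity, $\int\|\nabla\psi_q\|^2\gtrsim h^4\log(1/h)$. For $\psi:=\sum_{q\in U}\sigma_q\psi_q$, orthogonality of the signs and Khintchine's inequality yield
$$\mathbb E\int\|\nabla\psi\|^2\gtrsim\tau^2,\qquad\mathbb E\int\|\nabla\psi\|^4\lesssim\tau^4 .$$

We use Lipschitz truncation [1], [3]: for each $\lambda>0$ there is a $C\lambda$-Lipschitz function $f$ on the torus with $|\{f\ne\psi\}|\le C\lambda^{-4}\int\|\nabla\psi\|^4$. Integration by parts and Hölder's inequality give
$$\int\|\nabla\psi\|^2=\int fG+\int_{\{f\ne\psi\}}(\nabla\psi-\nabla f)\cdot\nabla\psi\lesssim\lambda\|G\|_*+\lambda^{-2}\int\|\nabla\psi\|^4 .$$
Taking expectations, with $\lambda$ a large multiple of $\tau$, we obtain $\mathbb E\|G\|_*\gtrsim\tau$. Flipping one sign changes $\|G\|_*$ by $O(h^2)$. By Efron–Stein, $\operatorname{Var}\|G\|_*\lesssim h^2=o(\tau^2)$. Chebyshev's inequality proves (14). ∎

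The next result shows that saturation is necessary for any rate faster than $N^{-2/d}+N^{-1/2}$, even for a set tailored to a single density. Its proof is Ingster's mixture argument [12], of the kind used in [8].

**Proposition 7.3:** ***(Barrier at unsaturated densities).*** Under Assumption 3.1, let $\rho\in\mathcal F$ be unsaturated. There is $c>0$ such that, for all large $N$, every honest set satisfies $\mathbb E_\rho\operatorname{diam}\mathcal P\ge c(N^{-2/d}+N^{-1/2})$.

*Proof.* For some $\epsilon>0$, the set $E:=\{\rho_{\rm low}+\epsilon\le\rho\le\rho_{\rm up}-\epsilon\}$ has positive volume. By Lebesgue's differentiation theorem, for all small dyadic $h$, at least $|E|h^{-d}/2$ dyadic cubes $Q$ of side $h$ satisfy $|Q\setminus E|\le\frac12(h/8)^d$.

In each of these cubes, choose subcubes $Q^\pm$ of side $h/8$, at distance at least $h/8$ from each other and from $\partial Q$. Choose $E_Q^\pm\subset E\cap Q^\pm$ of volume $\frac12(h/8)^d$. Put
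$$v_Q:=\epsilon(\mathbf 1_{E_Q^+}-\mathbf 1_{E_Q^-}),\qquad\rho_\sigma:=\rho+\sum_Q\sigma_Qv_Q\in\mathcal F .$$
The test function $\sum_Q\sigma_Q\max\{h/8-\operatorname{dist}(\cdot,Q^+),0\}$ shows that $W_1(\rho_\sigma,\rho)\gtrsim h$.

Let $c_Q:=\int_Ev_Q^2/\rho\le\epsilon h^d$. The likelihood ratio of the uniform mixture over $\sigma$ has second moment
$$\mathbb E\Big(1+\sum_Q\sigma_Q\sigma_Q'c_Q\Big)^N\le\exp\Big(\frac{N^2}2\sum_Qc_Q^2\Big)\le\exp(\epsilon^2N^2h^d/2),$$
where $\sigma'$ is an independent copy of $\sigma$. Lemma 7.1 applies with $h$ a small multiple of $N^{-2/d}$. For the second term, apply it to the single alternative $\rho+c_1N^{-1/2}v_Q$, with one fixed $Q$ and small $c_1$. ∎

## VIII. A container filled to capacity

We compare (6) with the construction of [5] on an example. Let $\rho_{\rm low}\equiv0$, $\rho_{\rm up}\equiv3$, and $\rho_0:=3\cdot\mathbf 1_{\{x_d\le1/3\}}$. The interface belongs to every class $\mathcal H(\alpha,L)$, and $\kappa=0$. With the identity chart, Theorem 6.3 gives expected diameter $O(r_N(\bar\alpha))$, whose exponent tends to $1$ as $\bar\alpha$ grows. By (2), the diameter bounds the overestimate of every 1-Lipschitz cost whenever the set contains $\rho_0$.

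For $s\in[1,2]$, the Haar set $\mathcal P_{\rm H}$ of [5] consists of the densities $\rho'=\Pi_J\rho'\in\mathcal F$ with
$$\|\boldsymbol\beta_j(\rho')-\widehat{\boldsymbol\beta}_j\|_s^s\le\varepsilon_{j+1},\qquad0\le j<J,$$
where $\widehat{\boldsymbol\beta}_j$ are the empirical coefficients. Each coefficient has variance at most $3/N$, so $\mathbb E\|\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j(\rho_0)\|_s\lesssim2^{jd/s}N^{-1/2}$. We consider radii that exceed the actual error by a fixed fraction of this scale.

**Proposition 8.1:** ***(Limit of the Haar ambiguity sets).*** Let $J\ge0$, $s\in[1,2]$, and $\lambda>0$. Whenever
$$\varepsilon_{j+1}^{1/s}\ge\|\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j(\rho_0)\|_s+\lambda2^{jd/s}N^{-1/2}\qquad\text{for all }0\le j<J,$$
we have, with $c=c(d,\lambda)>0$,
$$\max_{\rho'\in\mathcal P_{\rm H}}\int x_d(\rho'-\rho_0)\ge c\big(N^{-2/(d+2/s)}+N^{-1/2}\big)\ge c\big(N^{-2/(d+1)}+N^{-1/2}\big).$$

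*Proof.* Hölder's inequality on each dyadic cube gives
$$\|\boldsymbol\beta_j(v)\|_s\lesssim2^{jd/s-jd/2}\|v\|_{L^s}.\tag{15}$$
By (3) and $|\rho'-\rho_0|\le3$, every $\rho'\in\mathcal F$ satisfies
$$\int x_d(\rho'-\rho_0)=\int|x_d-\tfrac13|\,|\rho'-\rho_0|\gtrsim\|\rho'-\rho_0\|_{L^1}^2.\tag{16}$$

Let $H=2^{-j_0}$, and let $\rho_1$ be the saturated density with interface $\frac13+\frac H4\sin(2\pi x_1/H)$. Put $v:=\rho_1-\rho_0$. The point $1/3$ is at distance $H/3$ from $H\mathbb Z$, so $v$ integrates to zero on each dyadic cube of side $H$. Thus $\boldsymbol\beta_j(v)=0$ for $j<j_0$. For $j\ge j_0$, (15) gives $\|\boldsymbol\beta_j(v)\|_s\lesssim2^{jd/s}H^{d/2+1/s}$. Hence $\Pi_J\rho_1\in\mathcal P_{\rm H}$ when $H$ is a small multiple of $N^{-1/(d+2/s)}$.

If $J\le j_0$, then $\Pi_J\rho_1=\Pi_J\rho_0$, which is at $L^1$ distance at least $2^{-J}\ge H$ from $\rho_0$. If $J>j_0$, then $\Pi_J$ preserves integrals over the slabs $\{iH/2\le x_1<(i+1)H/2\}$, on each of which $v$ has constant sign. In that case, $\|\Pi_J\rho_1-\rho_0\|_{L^1}\ge\|v\|_{L^1}\gtrsim H$. In both cases, (16) gives the first term.

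For the second term, (15) shows that $(1-\epsilon)\Pi_J\rho_0+\epsilon\in\mathcal P_{\rm H}$ when $\epsilon$ is a small multiple of $N^{-1/2}$. By (16) and $\int x_d(1-\rho_0)=1/3$, this density raises the mean of $x_d$ by at least $\epsilon/3$. ∎

## IX. Conclusions

Active density bounds allow the data to certify ambiguity sets of diameter $O(r_N(\alpha)+\sqrt{\kappa/N})$, while coverage holds for every density between the bounds. This order is optimal for constant bounds and graph interfaces. Rates faster than $N^{-2/d}+N^{-1/2}$ occur only at saturated densities. We have not optimized the constants or the computation of the pilot. Open questions include the cost of adapting to $\alpha$ when $d=2$, the sharp dependence on the distance from saturation, and the extension to $W_p$ with $p>1$.
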